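# Bagging Squares the Error: The Exact Power of Boosting with a Linear Loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bagging is a sampling boosting algorithm whose loss is linear, and it is usually credited with reducing variance but not bias. We determine what it can achieve when the base learner is chosen as well as possible. In noise-free classification with VC dimension $d$, no learner which sees $m$ examples can guarantee an error of smaller order than $d/m$. We show that bagging a suitable such learner brings the error down to order $(d/m)^2$, and that in general no base learner does better, even for half-planes. We find the minimax error, up to constant factors, jointly in the sample size $n$, the resample size and the number of votes. In particular, resamples of size of order $\sqrt{dn}$ are necessary and sufficient for bagging to reach the optimal error $d/n$.

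## 1. INTRODUCTION

Boosting [7] and bagging [4] both fit a base learner to many resamples and take a vote. Rosset [17] observed that bagging is the case in which the underlying loss is linear, so that no information passes between iterations. He connected the two methods by a family of Huberized losses, intended to provide intermediate amounts of bias reduction, and argued that these losses keep the boosting property. This leaves a basic question at the linear end of the family. How much bias can be removed with no re-weighting at all? Could a well-designed base learner make re-weighting unnecessary?

Existing theory does not answer this. Larsen [11] proved that bagging empirical risk minimizers is an optimal PAC learner, and other votes share this property [8, 1, 16]. In all these results each voter sees a constant fraction of the data, which is already enough for a single good learner to reach the optimal order of error. Lower bounds for parallel boosting [10] use an adversarial weak learner, so they do not limit one which is designed to help.

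We answer the question by optimizing over all base learners. Bagging can square the best error available to a single base model. It cannot do more, so re-weighting is indispensable if resamples of a fixed size are to give an arbitrarily small error. The base learners which achieve the squaring are necessarily very weak, in contrast with the usual advice, recalled in [17], to bag strong learners.

We treat 2-class classification without noise, and measure expected error. The sources of the techniques we use are discussed in Section 5.

## 2. BAGGING WITH AN ARBITRARY BASE LEARNER

Our setting has three components:

- A dictionary $\mathcal H$ of classifiers $h:\mathcal X\to\{-1,+1\}$, of VC dimension at most $d$, where $d\ge1$. A distribution of examples $z=(x,y)$ is *realizable* if some $h\in\mathcal H$ has error zero under it. We make the usual measurability assumptions.
- A training sample drawn independently from an unknown realizable distribution $P$.
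- A *base learner* $A$ of size $m$. This is any randomized map from $m$ examples to a classifier, which need not belong to $\mathcal H$. It has *edge* $\gamma$ if, for every realizable $P$, its expected error after $m$ independent examples from $P$ is at most $1/2-\gamma$.

ALGORITHM 1. *Bagging with resamples of size $m$*

1. *For $t=1,\dots,T$, independently:*
   - (a) *Draw $m$ examples from the training sample, uniformly and with replacement.*
   - (b) *Apply $A$ to them, obtaining $h_t$.*
2. *Predict the sign of $\sum_t h_t(x)$, breaking ties with a fair coin.*

Comments:

1. This is the sampling boosting algorithm of [17] with a linear loss, where the resample size and the fitting step are left free.
2. Let $R(A;n,T)$ be the supremum of the expected error of Algorithm 1 over realizable $P$ and over sample sizes $n'\ge n$. Thus, as in the usual definition of sample complexity, a guarantee must continue to hold when more data are supplied.
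3. We write $F_Q(x)=E\,h(x)$, where $h$ is the output of $A$ on $m$ independent examples from $Q$. Given the training sample, the votes at $x$ are independent with mean $F_Q(x)$, where $Q$ is the empirical distribution.

The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants. Our main result is the following.

THEOREM 1. *Let $m,n\ge d$ and $T\ge1$. Put*
$$\Lambda=\ln\Big(1+\frac{T}{\ln(em/d)}\Big),\qquad \ell=\min\{m,\ d+\Lambda\}.$$

*(a) For every dictionary of VC dimension at most $d$, some base learner of size $m$ satisfies*
$$R(A;n,T)\le C\Big(\frac dn+\frac{d^2}{m\ell}\Big).$$

*(b) For every $d\ge3$ there is a dictionary of VC dimension $d$ on which, for all such $m,n,T$, every base learner of size $m$ satisfies*
$$R(A;n,T)\ge c\Big(\frac dn+\frac{d^2}{m\ell}\Big).$$
*For $d=3$ one can take the half-planes in $\mathbb R^2$.*

With enough votes the minimax error is therefore of order $d/n+(d/m)^2$. It has the optimal order $d/n$ exactly when $m$ is at least of order $\sqrt{dn}$. If $d$ is fixed and $T$ is a fixed positive power of $n$, the threshold is $n/\log n$ instead.

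By comparison, boosting with resamples of size $O(d)$ drives the error to zero as $n$ and $T$ grow [7]. Bagging needs resamples of order $d/\sqrt\epsilon$ to reach error $\epsilon$, however much data and however many votes it has.

The second result describes the role of the strength of the base learner.

THEOREM 2. *Let $m\ge4d$ and $0<\gamma\le1/4$, and put $\ell=\min\{m,\ d+\ln(1/\gamma)\}$. Consider the infimum of $R(A;n,T)$ over all $n$, all $T$ and all base learners of size $m$ with edge $\gamma$. It is at most $Cd^2/(m\ell)$ for every dictionary of VC dimension at most $d$, and at least $cd^2/(m\ell)$ for the dictionaries of Theorem 1(b).*

Improving on $d/m$ by a large factor $K$ thus requires an edge of at most $e^{-cKd}$.

### 2.1 Standard facts

- **(F1)** For $k$ independent examples from a realizable distribution, the largest error among members of $\mathcal H$ consistent with them has expectation at most $C\sqrt{d/k}$ [20, Section 8.3].
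- **(F2)** The one-inclusion learner depends only on the set of distinct examples it receives. After $k$ independent examples from a realizable distribution, its expected error is at most $d/(k+1)$ [9].
- **(F3)** If the VC dimension equals $d\ge2$ and $n\ge d$, every learner using $n$ examples has expected error at least $cd/n$ for some realizable distribution [6, 9].
- **(F4)** A polynomial of degree at most $N$ which is bounded by 1 in absolute value on $[0,1]$ is bounded by $6^N$ on the complex unit disc (Bernstein's lemma, see [15]). By Cauchy's estimate, so are its coefficients.

## 3. IMITATING BOOSTING BY BAGGING

Rosset showed that bagging is a form of boosting. The upper bounds come from a converse: boosting with bounded weights is, in expectation and up to scale, close to a form of bagging.

A *bounded-weight booster* runs for a fixed number of rounds on a source distribution $Q$. In round $j$ it chooses a weight function $w_j(z)\in[1,\kappa_j]$, determined by the examples drawn in earlier rounds. It then draws $k_j$ independent examples from $Q_{w_j}$, the distribution whose density with respect to $Q$ is proportional to $w_j$. It finally returns an average $f$ of members of $\mathcal H$, determined by the examples drawn. The numbers $k_j,\kappa_j$ are fixed in advance, and we call $\sum_j k_j\sqrt{\kappa_j}$ the *cost*.

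### 3.1 Sampling with signs

Rejection sampling would implement round $j$ with about $k_j\kappa_j$ unweighted examples. We can replace $\kappa_j$ by its square root if some runs are allowed to vote against their own conclusion.

PROPOSITION 3. *Consider a bounded-weight booster of cost at most $\Gamma$ with $\sum_j32^{-k_j}\le1/10$. Let $0<\lambda\le1$ and $W=e^{64\lambda\Gamma}$. There is a base learner which reads at most $64\Gamma/\lambda$ examples, returns a member of $\mathcal H$ or its negative, and satisfies*
$$|W F_Q(x)-E f(x)|\le 1/10$$
*for every realizable $Q$ and every $x$. Here $f$ is the output of the booster on $Q$.*

PROOF. Consider first one round, with parameters $k,\kappa,w$, and an integer $0\le D\le\sqrt\kappa$. From at most $32k\kappa/\max(D,1)$ independent examples of $Q$ we will produce a $k$-tuple $Z$ of examples and a number $\sigma$ with $|\sigma|\le e^{64kD}$. They will satisfy, for every bounded $\psi$,
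$$E[\sigma\psi(Z)]=\pi\int\psi\,dQ_w^k,\qquad\text{where }\pi=\pi(Q,w)\in[1-32^{-k},1]. \tag{1}$$

Mark each example $z$ independently with probability $w(z)/\kappa$, and split the examples into blocks of length $B$. A block *succeeds* if it contains a mark. This has probability $p\ge1-e^{-B/\kappa}$, and given success the first marked example has law $Q_w$. We will use the bound
$$\Pr\{\mathrm{Bin}(4k,\varphi)<k\}\le2^{4k}8^{-3k}=32^{-k}\qquad\text{for }\varphi\ge7/8. \tag{2}$$

If $D=0$, read $4k$ blocks of length $B=\lceil3\kappa\rceil$. If at least $k$ succeed, take $Z$ from the first $k$ successful blocks and set $\sigma=1$. Otherwise set $\sigma=0$. Since $p\ge7/8$, (1) follows from (2).

If $D\ge1$, take $B=\lceil\kappa/D^2\rceil\le2\kappa/D^2$, so that $p\ge1/(2D^2)$. The identity
$$\varphi(\sin^2\theta)=1-\Big(\frac{\sin4D\theta}{4D\sin\theta}\Big)^2$$
defines a polynomial $\varphi$ of degree less than $4D$. It vanishes at 0 and maps $[0,1]$ into $[0,1]$. At the actual success probability, $\varphi(p)\ge1-1/(16D^2p)\ge7/8$. With $N=16kD$ we can write, as an identity of polynomials in $p$,
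$$\Pr\{\mathrm{Bin}(4k,\varphi(p))\ge k\}=\sum_{i=k}^{N}a_ip^i .$$
The sum starts at $k$ because the left side is divisible by $\varphi(p)^k$. Read $N$ blocks and set
$$\sigma=\sum_{i=k}^N a_i\,I\{\text{the first $i$ blocks all succeed}\}.$$
If the first $k$ blocks succeed, take $Z$ from them. Otherwise $\sigma=0$. Independence of the blocks gives (1) with $\pi=\sum_i a_ip^i$, which lies in the required interval by (2). By (F4), $|\sigma|\le(N+1)6^N\le e^{64kD}$. In either case, when $Z$ has not been specified we let it be the first $k$ examples read.

Now run the booster, replacing round $j$ by this procedure on unused examples, with $D_j=\lfloor\lambda\sqrt{\kappa_j}\rfloor$. Since $\max(D_j,1)\ge\lambda\sqrt{\kappa_j}/2$, at most $64\Gamma/\lambda$ examples are read. Let $\tilde f$ be the result and let $\sigma=\prod_j\sigma_j$, so that $|\sigma|\le W$. Choose $h$ uniformly among the members averaged in $\tilde f$. Return $h$ with probability $(1+\sigma/W)/2$, and $-h$ otherwise.

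Applying (1) conditionally, from the last round to the first, gives
$$WF_Q(x)=E[\sigma\tilde f(x)]=E\Big[f(x)\prod_j\pi_j(Q,w_j)\Big],$$
where the last expectation is over a true run of the booster. The product always lies in $[9/10,1]$, and $|f|\le1$. □

### 3.2 A booster of small cost

To avoid losing logarithmic factors we need a booster which rarely uses large weights. Fix $0<\epsilon<1$, and for $i\ge0$ put
$$b_i=2^{i+5},\qquad N_i=b_0\cdots b_{i-1},\qquad \epsilon_i=\epsilon N_i^4,\qquad \theta_i=\tfrac1{16}+2^{-i-4},$$
with $N_0=1$. Let $i^*$ be the first index with $\epsilon_{i^*}\ge1$. Let $K_i=\lceil C_0db_i^{12}\rceil$, where $C_0\ge1$ is large enough that the bound in (F1) for $K_i$ examples is at most $b_i^{-6}/16$.

ALGORITHM 2. *The recursive procedure* Vote($i$). *The booster is* Vote(0).

1. *If $i=i^*$, return a member of $\mathcal H$, chosen by a fixed rule, which is consistent with all examples drawn so far in any call.*
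2. *Otherwise, for $a=1,\dots,b_i$:*
   - (a) *Let $f_a$ be the output of* Vote($i+1$).
   - (b) *Let $S_a$ be the set of all examples $z$ on which at least a fraction $\theta_{i+1}$ of the members of $f_a$ err.*
   - (c) *Draw $K_i$ examples with weights $w(z)=1+I\{z\in S_a\}/\epsilon_{i+1}$.*
3. *Return the average of $f_1,\dots,f_{b_i}$.*

PROPOSITION 4. *Algorithm 2 has cost at most $C_1d/\sqrt\epsilon$, where $C_1\ge1$. Its rounds satisfy $\kappa_j\le2/\epsilon$ and $\sum_j32^{-k_j}\le1/10$. For every realizable $Q$ its output satisfies*
$$E\,Q\{yf(x)\le3/4\}\le\epsilon. \tag{3}$$

PROOF. For a call of Vote($i$), let $S$ be the set on which at least a fraction $\theta_i$ of the members of its output err. We claim that $E\,Q(S)\le\epsilon_i$, conditionally on everything preceding the call. Since $\theta_0=1/8$, the case $i=0$ is (3). The case $i=i^*$ is trivial, and we proceed by downward induction.

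Because $\theta_i=\theta_{i+1}+1/b_i$, every point of $S$ belongs to at least two of the sets $S_a$. Fix $a<a'$ and consider the batch drawn for $S_a$, with weights $w$. Let $\xi$ be the largest $Q_w$-error of a member of $\mathcal H$ consistent with this batch. Given everything preceding the batch, $E\xi\le b_i^{-6}/16$. Every member $h$ of $f_{a'}$ is consistent with the batch, so
$$Q(S_a\cap\{h\text{ errs}\})\le\epsilon_{i+1}\int_{\{h\text{ errs}\}}w\,dQ\le\xi\,\big(\epsilon_{i+1}+Q(S_a)\big).$$
Average over these members and use $\theta_{i+1}\ge1/16$ and the induction hypothesis. This gives $E\,Q(S_a\cap S_{a'})\le2b_i^{-6}\epsilon_{i+1}$. There are at most $b_i^2/2$ pairs, so $E\,Q(S)\le b_i^{-4}\epsilon_{i+1}=\epsilon_i$.

For $i<i^*$, the calls of Vote($i$) execute step 2(c) a total of $N_ib_i$ times. Each of these rounds has size $K_i$ and weights at most $1+1/\epsilon_{i+1}\le2/\epsilon_i$. The cost is therefore at most
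$$\sum_{i<i^*}N_ib_iK_i\sqrt{2/\epsilon_i}\le\frac{Cd}{\sqrt\epsilon}\sum_{i\ge0}\frac{b_i^{13}}{N_i}.$$
The series converges because $N_i\ge2^{i^2/2}$. Finally, $N_ib_i\le2^{b_i}$ and $K_i\ge b_i$, so $\sum_j32^{-k_j}\le\sum_i2^{-4b_i}\le1/10$. □

Bounded weights also let us pass from training error to test error at the price of a constant factor.

PROPOSITION 5. *Run Algorithm 2 on the empirical distribution of $n$ independent examples from a realizable $P$, where $n\ge\sum_jk_j\kappa_j$. For an independent test example from $P$, $\Pr\{yf(x)\le3/4\}\le3\epsilon$.*

PROOF. Fix a realizable sample $z_1,\dots,z_{n+1}$. Compare a run on the whole sample with a run from which index $i$ has been removed, and consider any sequence of drawn indices which avoids $i$. Along this sequence both runs use the same weight functions and return the same $f$.

In round $j$, the sum of the weights is at least $n$ without index $i$, and index $i$ adds at most $\kappa_j$. Removing $i$ therefore multiplies the probability of the sequence by at most $\prod_j(1+\kappa_j/n)^{k_j}\le e$. Hence
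$$\Pr_{\text{without }i}\{y_if(x_i)\le3/4\}\le e\,\Pr_{\text{whole sample}}\{y_if(x_i)\le3/4\}.$$
By (3), the average of the right side over $i$ is at most $e\epsilon$. Taking expectations over the sample and using exchangeability completes the proof. □

### 3.3 The upper bounds

We first record what the one-inclusion learner gives. Let $j=\min(m,n)$. Each of the first $\lceil j/2\rceil$ draws of a resample has a new index with conditional probability at least $1/2$. By (F2), the expected error of one voter is at most
$$d\,E\big[1/(1+\mathrm{Bin}(\lceil j/2\rceil,1/2))\big]\le4d/j.$$
By Markov's inequality the vote has at most twice this error. So for every $T$,
$$R(A;n,T)\le8d/\min(m,n). \tag{4}$$

Next, for any $\ell\in[d,m]$, put
$$\epsilon=4(64C_1)^2\Big(\frac dn+\frac{d^2}{m\ell}\Big),\qquad\Gamma=\frac{C_1d}{\sqrt\epsilon},\qquad\lambda=\frac{64\Gamma}m ,$$
and suppose that $\epsilon\le1/5$. Then $64\lambda\Gamma=m\lambda^2\le\ell/4$, and in particular $\lambda\le1$. Propositions 3 and 4 give a base learner $A$ of size $m$ with $W\le e^{\ell/4}$. Also $\sum_jk_j\kappa_j\le\Gamma\sqrt{2/\epsilon}\le n$, so Proposition 5 applies to every sample size $n'\ge n$.

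Condition on the training sample, with empirical distribution $Q$, and on the test example. Let $\nu$ be the conditional probability that the booster has $yf(x)\le3/4$. By Proposition 5 and Markov's inequality, $\nu\le1/5$ except with probability $15\epsilon$. When $\nu\le1/5$,
$$WyF_Q(x)\ge\tfrac34\cdot\tfrac45-\tfrac15-\tfrac1{10}\ge\tfrac14. \tag{5}$$
Hoeffding's inequality for the $T$ votes now gives
$$R(A;n,T)\le15\epsilon+\exp(-Te^{-\ell/2}/32). \tag{6}$$

PROOF OF THEOREM 1(a). If $\Lambda\le10d$ then $\ell\le11d$, and (4) suffices. If $\epsilon>1/5$ the claim is trivial. Otherwise $\Lambda>10$ and $\ell\le1.1\Lambda$, so
$$64e^{\ell/2}\le e^\Lambda-1=T/\ln(em/d).$$
The last term of (6) is then at most $(d/m)^2\le\epsilon$. □

PROOF OF THE UPPER BOUND IN THEOREM 2. Take $n=m^2$, so that $\epsilon\le Cd^2/(m\ell)$. If $\ln(1/\gamma)\le10d$ or $\epsilon>1/5$, use the one-inclusion learner. It has edge $1/4$ by (F2), and the bound follows as above.

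Otherwise use the learner $A$ just constructed, and let $T$ be large in (6). By (3) and Proposition 3, the calculation in (5) gives $W\int yF_P(x)\,dP\ge1/4$ for every realizable $P$. So $A$ has edge $1/(8W)\ge\gamma^{0.275}/8\ge\gamma$. □

## 4. THE LIMITS OF THE LINEAR LOSS

The lower bounds use dictionaries with many nested levels of alternating labels. We show that if bagging is too accurate on them, then whenever the mean vote is large on some set, it is larger by a constant factor on a deeper set, under another distribution. This cannot continue indefinitely, since the mean vote lies in $[-1,1]$.

### 4.1 The hard dictionaries

Fix an integer $k\ge1$ and put $r=2k-1$. For each prime $q>r$, let $X_q$ be the set of points $x=(u,v_1,\dots,v_q)$ with coordinates in the field $\mathbb F_q$. Let $g=(g_1,\dots,g_q)$ be polynomials over $\mathbb F_q$ of degree less than $r$. They define nested sets
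$$V_j=\{x\in X_q:\ v_i=g_i(u)\text{ for all }i\le j\},\qquad V_0=X_q .$$
The *depth* $\Delta_g(x)$ is the largest $j$ with $x\in V_j$. Let $h_g(x)=(-1)^{\Delta_g(x)}$ on $X_q$, and $h_g=+1$ on every other $X_{q'}$. The dictionary $\mathcal G_k$ consists of all these classifiers, on the disjoint union of the sets $X_q$.

PROPOSITION 6. *The VC dimension of $\mathcal G_k$ is less than $20k$. For $k=1$, each $X_q$ can be mapped into $\mathbb R^2$ so that every $h_g$ on $X_q$ is the pull-back of a half-plane.*

PROOF. A shattered set lies in a single $X_q$. Take $N=10r$ points there, and any $g$. Choose *anchors* one at a time, each a deepest point among those whose $u$ differs from that of all earlier anchors. Stop after $r$ anchors, or when no candidate remains. Assign each point to the anchor with the same $u$, or to the last anchor if there is none. Let $\tilde g$ interpolate the anchors in each coordinate with least degree.

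If $x$ is assigned to an anchor of depth $j$, then $\Delta_g(x)\le j$ by the choice of anchors. Also $g_i(u)=\tilde g_i(u)$ for $i\le j$. This is immediate if $x$ shares its $u$ with the anchor. Otherwise there are $r$ anchors of depth at least $j$, which forces $g_i=\tilde g_i$. Hence $\Delta_g(x)=\min\{j,\Delta_{\tilde g}(x)\}$.

Fix the set of anchors. It determines $\tilde g$, and a partition of the points into the groups sharing a $u$ with an anchor, together with one remaining group. The latter is joined to one of at most $r$ anchors. On a resulting group of $N_b$ points, varying $j$ gives at most $2(N_b+1)$ labelings. By the inequality of arithmetic and geometric means, the total number of labelings is at most
$$(eN/r)^r\cdot r\cdot\big(2(N/r+1)\big)^r=r\,(220e)^r<2^{10r},$$
where we used $r\le1.5^r$. So the $N$ points are not shattered.

For $k=1$ the $g_i$ are constants, and the depth is the length of the common prefix of $v$ and $g$. We construct points and non-vertical lines by induction on the length of these words, with "strictly above" meaning $+1$ and "strictly below" meaning $-1$. For length zero take one point above one line.

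Given a configuration, reflect it in the horizontal axis, which reverses all labels. For each new first letter $a\in\{0,\dots,q-1\}$, take the image of the reflected configuration under
$$(\xi,\eta)\mapsto(a+t\xi,\ a^2+2at\xi+t^2\eta),\qquad t>0.$$
This preserves the labels within a copy. As $t\to0$, the points of copy $a$ tend to $(a,a^2)$, and its lines tend to the tangent to the parabola $\eta=\xi^2$ there. For small $t$, the points of all other copies lie strictly above these lines, as depth zero requires. □

### 4.2 Two polynomials which start together

PROPOSITION 7. *Let $k\le\ell\le m$ and $M>0$, with either $\ell=m$ or $M\ge e^{-\ell}$. Put $\tau=10^{-5}k^2/(m\ell)$. Let*
$$G(t)=\sum_{a=0}^mG_a\binom ma t^a(1-t)^{m-a},$$
*and let $H$ have the same form, with all $G_a,H_a\in[-1,1]$. Suppose that:*

- *$|G(0)|\ge M$;*
- *$|G_a-H_a|\le100^{-k}M$ for all $a<k$;*
- *$G(t)H(t)\le0$ on a subset of $[0,\tau]$ of measure at least $\tau/4$.*

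*Then $|G|$ or $|H|$ exceeds $2M$ somewhere on $[0,1]$.*

PROOF. Suppose not, and put $\eta=100^{-k}M$. Obtain $\tilde H$ from $H$ by replacing $H_a$ with $G_a$ for $a<k$. Then $|H-\tilde H|\le\eta$ on $[0,1]$. Let $p$ be either $G$ or $\tilde H$, so that $|p|\le3M$ on $[0,1]$.

On the complex circle $|z|=\ell/m$ we have $|p(z)|\le3Me^{3\ell}$. If $\ell=m$ this follows from (F4). Otherwise
$$|p(z)|\le(|z|+|1-z|)^m\le e^{2\ell}\le Me^{3\ell}.$$

Consider the subharmonic function $\ln\big(|p(\ell\zeta^2/m)|/3M\big)$ on the upper half of the unit disc. It is at most 0 on the diameter and at most $3\ell$ on the arc. The harmonic measure of the arc at $\zeta$ is
$$\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le\frac4\pi\arctan|\zeta|\le\frac4\pi|\zeta| .$$
The maximum principle, in the form of the two-constants theorem [15], gives $|p(z)|\le3M\exp(4\sqrt{m\ell|z|})$ for $|z|\le\ell/m$. In particular,
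$$|p(z)|\le3Me^k\qquad\text{for }|z|\le\varrho:=\frac{k^2}{16m\ell}=6250\,\tau. \tag{7}$$

The difference $G-\tilde H$ vanishes to order at least $k$ at 0. By (7) and the Schwarz lemma, $|G-\tilde H|\le6M(e/6250)^k\le\eta$ on $[0,\tau]$. At every point of $[0,\tau]$ with $GH\le0$ we therefore have $|G|\le|G-H|\le2\eta$.

By the measure assumption we can choose such points $t_1<\dots<t_k$ with gaps at least $\tau/(4k)$. Let $L$ be the polynomial of degree less than $k$ which interpolates $G$ at them. Lagrange's formula gives
$$|L(0)|\le2\eta\sum_{i=1}^k\frac{(4k)^{k-1}}{(i-1)!\,(k-i)!}=2\eta\,\frac{(8k)^{k-1}}{(k-1)!}\le\frac\eta4(8e)^k<\frac M4 .$$
Hermite's remainder formula and (7) give
$$|G(0)-L(0)|=\Big|\frac1{2\pi}\oint_{|z|=\varrho}\frac{G(z)}z\prod_{i=1}^k\frac{t_i}{z-t_i}\,dz\Big|\le3M\Big(\frac e{6249}\Big)^k<\frac M4 .$$
These two bounds contradict $|G(0)|\ge M$. □

### 4.3 The mean vote must keep growing

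For a base learner $A$ and a number of votes $T$, let $\mathrm{err}(Q)$ be the expected $Q$-error of the vote when the $T$ models are trained on independent samples from $Q$. The probability that Algorithm 1 draws some index twice tends to zero as $n'\to\infty$. Hence
$$\mathrm{err}(P)\le R(A;n,T)\qquad\text{for every realizable }P. \tag{8}$$
Let $U_q$ be the uniform distribution on $X_q$ with every label equal to $+1$.

PROPOSITION 8. *Let $k\le\ell\le m$ and $\delta>0$, with either $\ell=m$ or $\delta\ge e^{-\ell}$. Put $\epsilon=10^{-8}k^2/(m\ell)$. For any $T$, no base learner of size $m$ for $\mathcal G_k$ has both of these properties:*

*(i) $\mathrm{err}(P)\le\epsilon$ for every realizable $P$ supported on a single $X_q$.*

*(ii) For some $\beta>0$ and all large $q$, $F_{U_q}\ge\delta$ on at least a fraction $\beta$ of $X_q$.*

PROOF. Suppose both hold. For a nonempty $Y\subseteq V_i$, the *layer* of level $i$ on $Y$ is the uniform distribution on $Y$ with every label equal to $(-1)^i$. Its *density* is $|Y|/|V_i|$.

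Let $Q$ be a mixture of layers of density at least $\beta$, all defined from one sequence $g$. Since $|V_{i+1}|=|V_i|/q$, relabeling $Q$ by $h_g$ changes mass at most $1/(\beta q)$. Coupling the $mT$ training examples and the test example, and using (i), gives
$$\mathrm{err}(Q)\le\epsilon+\frac{mT+1}{\beta q}\le2\epsilon\qquad\text{for large }q. \tag{9}$$

Call $M$ *attainable* if there are $j\ge0$ and $\beta>0$ such that, for all large primes $q$, one can find:

- polynomials $g_1,\dots,g_j$;
- a mixture $Q$ of their layers, each of level at most $j$ and density at least $\beta$;
- a set $Y\subseteq V_j$ with $|Y|\ge\beta|V_j|$, on which $|F_Q|\ge M$.

By (ii), $\delta$ is attainable. We will show that if $M\ge\delta$ is attainable then so is $3M/2$. This contradicts $|F_Q|\le1$.

Take $j,\beta,Q,Y$ as above. Draw $x=(u,v)$ uniformly from $Y$. Then draw $g_{j+1},g_{j+2},g_{j+3}$ independently, each uniformly among the polynomials of degree less than $r$ with $g_i(u)=v_i$. For $i=1,2,3$, let $Y_i=Y\cap V_{j+i}$ and let $\rho_i$ be the layer of level $j+i$ on $Y_i$. Define
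$$Q_t=(1-t)Q+\tfrac t2(\rho_1+\rho_2),\qquad Q'_t=(1-t)Q+\tfrac t2(\rho_3+\rho_2),$$
$$G(t)=F_{Q_t}(x),\qquad H(t)=F_{Q'_t}(x).$$
These are polynomials of the form in Proposition 7. The coefficient $G_a$ is the mean vote at $x$ when $a$ examples, in random positions, come from $(\rho_1+\rho_2)/2$ and the others come from $Q$. The same holds for $H_a$ with $\rho_3$ in place of $\rho_1$. Also $|G(0)|\ge M$. We now verify the other hypotheses.

*The new layers are dense.* For each $i$, the tuple $(x,g_{j+1},\dots,g_{j+i})$ is uniform among all tuples with $x\in Y_i$. Thus, given these $i$ polynomials, $x$ is uniform on $Y_i$. Moreover, the law of the polynomials is the uniform law re-weighted by
$$\frac{|Y_i|/|V_{j+i}|}{|Y|/|V_j|}.$$
So $\rho_i$ has density below $\beta/100$ with probability at most $1/100$. Let $\mathcal D$ be the event that all three densities are at least $\beta/100$. Then $\Pr(\mathcal D)\ge0.97$.

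*The signs are opposite.* Fix $t\in[\tau/2,\tau]$, with $\tau$ as in Proposition 7. Condition on values of $g_{j+1},g_{j+2}$ for which $\rho_1,\rho_2$ have density at least $\beta/100$. Then $Q_t$ is fixed and satisfies (9), and $(x,(-1)^j)$ is distributed as its component $\rho_2$, which has weight $t/2$. Wherever $(-1)^jF_{Q_t}(x)\le0$, the vote errs on this example with probability at least $1/2$. Hence the conditional probability of $(-1)^jG(t)\le0$ is at most $8\epsilon/t$.

In the same way, condition on values of all three polynomials for which $\mathcal D$ holds, and use the component $\rho_3$ of $Q'_t$. The conditional probability of $(-1)^{j+1}H(t)\le0$ is at most $8\epsilon/t$. Therefore
$$\Pr\{\mathcal D\text{ and }G(t)H(t)>0\}\le32\epsilon/\tau .$$
Integrate over $t$ and apply Markov's inequality. The probability that $\mathcal D$ holds and $GH>0$ on more than half of $[\tau/2,\tau]$ is at most $64\epsilon/\tau<0.1$.

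*The first $k$ coefficients nearly agree.* We have $G_0=H_0$. Condition on $x$, and fix $1\le a<k$ and indices $i_1,\dots,i_a\in\{1,2,3\}$. Put $\Pi=V_{j+i_1}\times\dots\times V_{j+i_a}$. We claim that, uniformly over fixed functions $\psi:V_j^a\to[-1,1]$,
$$E\big(\mathrm{avg}_\Pi\,\psi-\mathrm{avg}_{V_j^a}\,\psi\big)^2=O(r^2/q). \tag{10}$$

To see this, center $\psi$ on $V_j^a$. The left side becomes $E\,\psi(X)\psi(X')$, where $X,X'$ are independent and uniform on $\Pi$ given the polynomials. A uniform point of $V_{j+i}$ has a uniform $u$, its next $j+i$ coordinates are given by the polynomials, and its other coordinates are uniform.

Except with probability $r^2/q$, the $2a$ values of $u$ in $X,X'$ differ from each other and from that of $x$. Since $2a+1\le r$, the values of the new polynomials at these $2a$ places are then independent and uniform. Thus $(X,X')$ is within total variation distance $r^2/q$ of uniform on $V_j^{2a}$, which proves (10).

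Apply (10) to $\psi\cdot I_{Y^a}$ and to $I_{Y^a}$, and divide. The average of $I_{Y^a}$ over $V_j^a$ is at least $\beta^a$. So the difference between the averages of $\psi$ over $Y_{i_1}\times\dots\times Y_{i_a}$ and over $Y^a$ tends to zero in probability as $q\to\infty$.

Now $G_a$ is the mean, over $(i_1,\dots,i_a)\in\{1,2\}^a$, of averages of this kind. The function $\psi$ in each of them depends only on $A$, $Q$, $x$ and the labels of the $a$ examples. The coefficient $H_a$ is obtained by replacing each index 1 with 3. This leaves the functions $\psi$ unchanged, because $\rho_1$ and $\rho_3$ carry the same label. Hence $G_a-H_a\to0$ in probability.

*The increment.* For large $q$, with probability at least $1/2$, the event $\mathcal D$ and all hypotheses of Proposition 7 hold. Then $|G|$ or $|H|$ exceeds $2M$ somewhere on $[0,1]$. Both polynomials are $2m$-Lipschitz there. So one of them has absolute value at least $3M/2$ at a point of a fixed grid, whose size $N$ depends only on $m$ and $\delta$.

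Some choice of grid point and of $G$ or $H$ achieves this, together with $\mathcal D$, with probability at least $1/(4N)$. Fix this choice, and fix values of the three polynomials for which the conditional probability is at least $1/(4N)$. The corresponding $Q_t$ or $Q'_t$ is a mixture of layers of level at most $j+3$ and density at least $\beta/100$. Its mean vote has absolute value at least $3M/2$ on at least a fraction $1/(4N)$ of $Y_3$. Thus $3M/2$ is attainable, with parameters $j+3$ and $\beta/(400N)$. □

### 4.4 The lower bounds

If $d\ge20$, take $k=\lfloor d/20\rfloor$ and the dictionary $\mathcal G_k$. If $3\le d<20$, take $k=1$ and the half-planes. By Proposition 6, a base learner for half-planes yields one for $\mathcal G_1$, with the same guarantees on distributions supported on a single $X_q$. In both cases $d/40\le k\le d$.

If $d>3$, adjoin a disjoint set of $d$ points with all of its labelings, letting the classifiers of each part equal $+1$ on the other part. The VC dimension is now exactly $d$.

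PROOF OF THEOREM 1(b). By (F3), it suffices to rule out $R(A;n,T)\le\epsilon$, where $\epsilon=10^{-8}k^2/(m\ell)$. Suppose this inequality holds. Then property (i) of Proposition 8 follows from (8). Put $s=\ln(em/d)$ and $\delta=(1+T/s)^{-1/2}=e^{-\Lambda/2}$. Either $\ell=m$ or $\delta\ge e^{-\ell}$, and also $16\epsilon\le e^{-s}$.

A majority of $T$ independent votes of mean zero is $-1$ with probability $1/2$. The likelihood ratio of such votes against votes of mean $\delta$ has second moment $(1-\delta^2)^{-T}$ under the latter. By the Cauchy–Schwarz inequality and monotonicity, votes of mean at most $\delta$ therefore have majority $-1$ with probability at least
$$\tfrac14(1-\delta^2)^T=\tfrac14(1+s/T)^{-T}\ge\tfrac14e^{-s}\ge4\epsilon .$$
Inequality (9), which uses only (i), gives $\mathrm{err}(U_q)\le2\epsilon$ for large $q$. So $F_{U_q}\ge\delta$ on at least half of $X_q$. This is property (ii), contradicting Proposition 8. □

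PROOF OF THE LOWER BOUND IN THEOREM 2. The distribution $U_q$ is within total variation distance $1/q$ of a realizable one. If $A$ has edge $\gamma$, the average of $F_{U_q}$ over $X_q$ is therefore at least $2\gamma-o(1)$. Thus property (ii) holds with $\delta=\gamma$ and $\beta=\gamma/2$. By Proposition 8, property (i) fails for every $T$. Now (8) gives $R(A;n,T)>10^{-8}k^2/(m\ell)$. □

## 5. DISCUSSION

The linear loss removes a definite amount of bias. With resamples of size $m$ and unlimited data, the best error has order $d/m$ for one model and $(d/m)^2$ for bagging, while boosting can make it arbitrarily small. Our proofs also cover $T$ machines, each running the same learner on its own $m$ independent examples, whose models are combined by majority. The minimax error there has order $d^2/(m\ell)$, with $\ell$ as in Theorem 1.

The closest result in form is that of Salmon, Strelchuk and Gur [18]. They show that $d/\sqrt\epsilon$ queries, up to logarithmic factors, are necessary and sufficient for a quantum learner with access to the circuit preparing its examples. Our signed sampler plays the role of their Grover search, through the familiar square-root degree of polynomials approximating OR [14, 2]. Their lower bound uses a finite shattered set and does not transfer. On such a set bagging succeeds with $m=1$, by memorizing one example and guessing elsewhere.

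Several other ingredients have earlier sources. Unbiased estimation of an approximating polynomial is a standard way to gain a logarithmic factor in estimation [21]. Algorithm 2 adapts the idea of Simon [19] and Hanneke [8] that a model consistent with a sample of another model's errors rarely repeats them. Proposition 5 is the usual argument that differential privacy implies generalization. The repeated growth in Proposition 8 is modeled on Beigel's lower bound for perceptron weights [3]. The scale $(k/m)^2$ in Proposition 7 is that of Lorentz's incomplete polynomials [13].

The results describe what is possible, and are not a practical recommendation. The constants are very large, and the full squaring needs exponentially many votes. The lower bounds concern worst-case dictionaries, and use the requirement that a guarantee persist for all $n'\ge n$. Several questions remain:

- Can a base learner do better if it need only work at one exact sample size?
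- Does Theorem 1(a) hold with high probability, with the optimal dependence on the confidence level?
- What is the corresponding minimax error when the labels are noisy?
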